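\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\FOtwo}{$\text{FO}^2$}
\newcommand{\Ctwo}{$\text{C}^2$}
\newcommand{\sharpP}{$\mathsf{\#P}$}
\newcommand{\wfomc}{\mathsf{WFOMC}}
\newcommand{\Cyc}{\mathsf{Cyc}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\prof}{\operatorname{prof}}
\newcommand{\st}{\operatorname{st}}

\title{Weighted First-Order Model Counting with Bounded Treewidth Evidence:\\ A Dichotomy for Head-Guarded Sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted first-order model counting (WFOMC) for the two-variable fragment \FOtwo{} is known to remain polynomial in the domain size under evidence of bounded treewidth. We prove a converse that holds sentence by sentence. It covers the \emph{head-guarded} sentences. These are the Boolean combinations of universal clauses over unary and binary predicates, without constants or equality, in which any two variables of a head atom occur together in a body atom. They may use any number of variables and include all unions of conjunctive queries over such predicates, with self-joins. For every head-guarded sentence and all fixed positive rational weights, one of two cases holds. Either the sentence is equivalent to an \FOtwo{} sentence, and the known algorithm applies, or its WFOMC is \sharpP-hard under open-world evidence whose treewidth is bounded by a constant depending on the sentence. It is decidable which case holds. As applications, we classify these queries on probabilistic databases with default probabilities, and show that counting the triangle-free graphs that agree with a bounded-treewidth specification is \sharpP-hard.
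\end{abstract}

\section{Introduction}

In weighted first-order model counting (WFOMC), one sums the weights of all models of a sentence over a finite domain. Exact inference in Markov logic networks and in symmetric probabilistic databases reduces to this problem. A sentence is \emph{domain-liftable} if the sum can be computed in time polynomial in the domain size. All sentences of the two-variable fragment \FOtwo{} are domain-liftable \citep{VdB11,VMD14}, as are those of its extension \Ctwo{} by counting quantifiers \citep{Kuz21}. Some three-variable sentences are $\mathsf{\#P}_1$-hard \citep{BVGS15}.

Applications usually come with \emph{evidence}, a set of observed ground literals. Unrestricted binary evidence makes even \FOtwo{} \sharpP-hard \citep{VD12}. \citet{VD13} recovered tractability for evidence of bounded Boolean rank, and \citet{Kula25} recovered it for evidence of bounded treewidth. The latter result is limited to two variables, and its authors justify this by the existence of a hard three-variable sentence. This does not tell us which other sentences are tractable.

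For example, take the usual theory in which $friends$ is symmetric and irreflexive and friends of smokers smoke. Consider adding one of the rules
\begin{align}
&\forall x\forall y\forall z:\ smokes(x)\land advises(x,y)\land advises(y,z)\to warned(z),\label{eq:chain}\\
&\forall x\forall y\forall z:\ friends(x,y)\land friends(y,z)\land friends(z,x)\to smokes(x).\label{eq:triangle}
\end{align}
Rule \eqref{eq:chain} can be rewritten with two variables, so it is covered. Rule \eqref{eq:triangle} cannot, but one might hope that a better dynamic program handles it, or at least handles some other rule with a cyclic body.

The known dichotomies for probabilistic databases do not answer this question \citep{DS12,KS21,AC22}. Their reductions write an arbitrary graph into the data and switch off all unwanted tuples. Evidence of bounded treewidth fixes only $O(n)$ of the $\Theta(n^2)$ binary atoms over a domain of size $n$, and the count ranges over all the others.

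\subsection{Our Contributions}

We show that, for a large class of sentences, two-variable logic is the exact limit of tractability under bounded-treewidth evidence. The class consists of the \emph{head-guarded} sentences of Definition~\ref{def:hg}, which use unary and binary predicates and no constants or equality. It contains both theories above and all unions of conjunctive queries over such predicates, and it is closed under Boolean operations.

Our main result, Theorem~\ref{thm:main}, says that if a head-guarded sentence is not equivalent to an \FOtwo{} sentence, then its WFOMC is \sharpP-hard under open-world evidence of treewidth at most a constant that depends on the sentence. This holds for every fixed choice of positive rational weights, including plain model counting. Nothing is added to the sentence or its vocabulary, and the criterion is decidable. Thus, unless $\mathsf{\#P}\subseteq\mathsf{FP}$, rewriting into \FOtwo{} and running the algorithm of \citet{Kula25} handles every head-guarded sentence that is tractable for all treewidth bounds.

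The proof has two parts. First, we show that forbidding a single typed cycle is hard. Such a constraint turns two graphs of bounded treewidth into their Cartesian product, which can carry a computation. Second, we prove a structural theorem. In every head-guarded sentence that is not equivalent to an \FOtwo{} sentence, a constant number of fully observed elements isolate one typed cycle from all the other constraints. This second part deals with self-joins and with interacting clauses, and is most of the work.

\begin{remark}
Several ingredients have precedents. \citet{BVGS15} singled out typed cycles as the queries likely to be hard without evidence; our results concern counting with evidence only. \citet{Kuang25} obtain hardness of WFOMC by building a grid from two linear orders. Interpolation follows \citet{Val79} and \citet{Vad01}, and the periodicity of independent sets at weight $-1$ under subdivision is known \citep{Cso09}. Removing cut vertices from forbidden patterns is a theme of the normal forms for monotone monadic SNP \citep{FV98,BMM21}. \citet{BS26} pass from cyclic queries with self-joins to self-join-free ones for the resilience problem, where the reduction controls every tuple. Our use of M\"obius inversion follows \citet{DS12}.
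\end{remark}

\section{Preliminaries}

\subsection{First-Order Logic}

Vocabularies are finite and consist of unary and binary predicates. Structures, also called possible worlds, are finite, and equivalence of sentences refers to finite structures. We allow equality in \FOtwo{} and \Ctwo{}.

\begin{definition}[Head-Guarded Sentence]\label{def:hg}
A \emph{head-guarded clause} is a sentence
\[
\forall\bar x:\ \alpha_1\land\dots\land\alpha_m\to\beta_1\lor\dots\lor\beta_l\qquad(m,l\ge0)
\]
whose atoms contain no constants and no equality, such that whenever some $\beta_j$ contains two distinct variables, some $\alpha_i$ contains both. A \emph{head-guarded sentence} is a Boolean combination of head-guarded clauses.
\end{definition}

There is no condition on the shape of the body. The guard condition is that of frontier-guarded disjunctive rules \citep{BCLW14}. A clause with $l=0$ is the negation of an arbitrary Boolean conjunctive query.

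The \emph{1-type} of an element $a$ lists the truth values of all atoms that mention only $a$. The \emph{2-table} of a pair $(a,b)$ of distinct elements lists those of all atoms that mention both.

\subsection{Weighted First-Order Model Counting and Evidence}

Weighting functions $w,\overline w$ assign numbers to predicates. For a set $L$ of ground literals, $W(L)$ is the product of $w(P)$ over its positive literals and $\overline w(P)$ over its negative literals, where $P$ is the predicate of the literal. All weights of predicates in this paper are fixed positive rationals.

\emph{Evidence} is a consistent set of ground literals. It is open-world: atoms that it does not mention are unrestricted. Its \emph{Gaifman graph} joins two distinct elements if some literal mentions both.

\begin{definition}[WFOMC with Bounded Treewidth Evidence]
The problem $\wfomc_t(\Psi,w,\overline w)$ takes a domain and evidence whose Gaifman graph has treewidth at most $t$. It asks for the sum of $W(\mu)$ over all models $\mu$ of $\Psi$ that satisfy the evidence.
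\end{definition}

\begin{theorem}[\citealp{Kula25}]\label{thm:known}
For every \Ctwo{} sentence $\Psi$, all $w,\overline w$ and every $t$, the problem $\wfomc_t(\Psi,w,\overline w)$ is solvable in polynomial time.
\end{theorem}

Equality is covered because their algorithm also accepts closed-world predicates, and equality is one whose true atoms add no edges to the Gaifman graph. Hardness below refers to polynomial-time Turing reductions.

\subsection{Possible Worlds as Graphs}

Unless called \emph{plain}, a graph is a finite simple graph with a \emph{color} on every vertex and a \emph{label} on every edge. Labels are read in a direction, and the label of $(u,v)$ determines that of $(v,u)$. A possible world is such a graph: colors are 1-types, edges are the pairs whose 2-table has a true atom, and labels are these 2-tables. The \emph{weight} of a label $\pi$ is $W(\pi)/W(\pi_0)$, where $\pi_0$ is the all-false 2-table. The weight of a graph is the product of the weights of its edge labels.

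A \emph{homomorphism} $G\to F$ maps edges to edges and preserves colors and labels. We then say that $G$ \emph{maps to} $F$. A \emph{section} of a homomorphism $G\to F$ is a subgraph of $G$ that is mapped isomorphically onto $F$. Subgraphs need not be induced. A \emph{block} is a maximal connected subgraph without a cut vertex of its own. A graph is \emph{monochromatic} if all its vertices have the same color, and \emph{colorful} if their colors are pairwise distinct. To \emph{amalgamate} two graphs is to take their disjoint union and identify one vertex of each, of the same color.

Given a bound $N$, the \emph{profile} $\prof(G)$ is the set of connected graphs with at most $N$ vertices, up to isomorphism, that map to $G$. Note that $\prof(G\sqcup G')=\prof(G)\cup\prof(G')$.

A \emph{double cover} of $F$ has two copies of each vertex of $F$. For each edge $uv$ of $F$, it has a perfect matching between the copies of $u$ and those of $v$, with the label of $uv$. The next fact is standard \citep{IL90}.

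\begin{lemma}\label{lem:cover}
If $G_1,G_2$ are double covers of a possible world $F$, and $K$ is any possible world, then $K\sqcup G_1$ and $K\sqcup G_2$ satisfy the same \Ctwo{} sentences.
\end{lemma}
\begin{proof}
Let $v_1,v_2$ be vertices of the two worlds that lie over the same vertex of $K\sqcup F$. There is a bijection $g$ over $K\sqcup F$ with $g(v_1)=v_2$ such that $(v_1,u)$ and $(v_2,g(u))$ have the same 2-table for all $u\ne v_1$. By induction on quantifier depth, $v_1$ and $v_2$ satisfy the same \Ctwo{} formulas.
\end{proof}

\subsection{Systems and Obstructions}

\begin{definition}[System]
A \emph{system} $\Sys$ with bound $N$ consists of a finite set of colors and a class of \emph{valid} graphs with these colors. The empty graph is valid, every graph that maps to a valid graph is valid, and every invalid graph has an invalid subgraph with at most $N$ vertices.
\end{definition}

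The labels are the same in all systems. A system is determined by its invalid graphs with at most $N$ vertices, so there are finitely many systems with given colors and bound.

\begin{definition}[Obstruction]
An \emph{obstruction} is an invalid graph $F$ such that every homomorphism from an invalid graph to $F$ has a section.
\end{definition}

The proper subgraphs of an obstruction are valid, so it has at most $N$ vertices. Its endomorphisms are automorphisms.

\begin{lemma}\label{lem:obs}
A graph is invalid if and only if some obstruction maps to it.
\end{lemma}
\begin{proof}
Let $G$ be invalid. Among the invalid graphs with at most $N$ vertices that map to $G$, choose $F$ minimal in the homomorphism preorder, and then with the fewest vertices and edges. Every endomorphism of $F$ is onto, hence an automorphism. Let $h:G'\to F$ with $G'$ invalid. By minimality, $F$ maps to an invalid subgraph of $G'$ with at most $N$ vertices. Composing with $h$ gives an automorphism, so $h$ has a section. The converse is immediate.
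\end{proof}

The \emph{counting problem} of $\Sys$ takes a colored vertex set and evidence that fixes, for some pairs, either a label or the absence of an edge. It asks for the total weight of the valid graphs that agree with the evidence. We call $\Sys$ \emph{hard} if, for some $t$, this is \sharpP-hard when the fixed pairs form a plain graph of treewidth at most $t$.

\subsection{Frames}

Frames describe the effect of a constant number of fully observed elements.

\begin{definition}[Frame]
A \emph{frame} is a valid graph $K$ with a set of pairwise non-adjacent \emph{terminals}. Let $H$ be a graph whose colors are terminals. The graph $K[H]$ is obtained from $K\sqcup H$ by making each vertex of $H$ of color $s$ a \emph{clone} of $s$: it receives the color of $s$ and the same labeled edges to $K$ as $s$ has. In the \emph{derived system} $\Sys[K]$, the graph $H$ is valid if and only if $K[H]$ is valid in $\Sys$.
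\end{definition}

If the terminals have distinct colors, we identify them with their colors and call $\Sys[K]$ a \emph{refinement} of $\Sys$. A graph on these colors that is invalid in $\Sys$ is invalid in the refinement.

\begin{lemma}\label{lem:frame}
A derived system is a system with the same bound, and adding isolated vertices never affects validity in it. A system derived from $\Sys[K]$ is derived from $\Sys$. If $\Sys[K]$ is hard, then so is $\Sys$.
\end{lemma}
\begin{proof}
A homomorphism $H\to H'$ extends to $K[H]\to K[H']$. An invalid subgraph of $K[H]$ with at most $N$ vertices lies in $K[H']$ for a subgraph $H'$ with at most $N$ vertices. An isolated vertex of $H$ can be mapped to its terminal. The second claim follows from $K[K'[H]]=(K[K'])[H]$. For the third, add $K$ to the instance and fix every pair that meets $K$. This raises the treewidth by at most $|V(K)|$ and multiplies the count by a known positive number.
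\end{proof}

\section{Approach}

This section proves the following dichotomy.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a head-guarded sentence.
\begin{enumerate}
\item If $\Psi$ is equivalent to an \FOtwo{} sentence, then $\wfomc_t(\Psi,w,\overline w)$ is solvable in polynomial time for all $t$ and all positive rational $w,\overline w$.
\item Otherwise $\Psi$ is not equivalent to any \Ctwo{} sentence, and there is a $t$ such that $\wfomc_t(\Psi,w,\overline w)$ is \sharpP-hard for all positive rational $w,\overline w$.
\end{enumerate}
It is decidable, given $\Psi$, which case holds.
\end{theorem}

Section~\ref{sec:cycle} proves hardness for typed cycles. Sections~\ref{sec:tags}--\ref{sec:isolate} find a typed cycle inside any system whose obstructions are connected and are not all trees. Section~\ref{sec:proof} returns to sentences.

\subsection{Hardness of Typed Cycles}\label{sec:cycle}

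Fix $k\ge3$ and positive rationals $\lambda_0,\dots,\lambda_{k-1}$, with indices modulo $k$. An instance of $\Cyc_k$ has disjoint sets $X_0,\dots,X_{k-1}$. An \emph{arc} is a pair in some $X_i\times X_{i+1}$ and has weight $\lambda_i$. Evidence fixes some arcs as present or absent. The task is to compute the total weight of the arc sets that agree with the evidence and have no directed cycle of length $k$.

We go through an intermediate problem on products of graphs.

\begin{definition}[Cell Instance]
A \emph{cell instance} with bound $c$ consists of:
\begin{itemize}
\item plain bipartite graphs $D$, with sides $A,A'$, and $D'$, with sides $B,B'$, both of maximum degree and treewidth at most $c$;
\item a partition of each side into at most $c$ \emph{kinds};
\item a set of \emph{active} pairs $(p,q)$, where $p$ is a kind of $D$ and $q$ a kind of $D'$, and not both $p\subseteq A'$ and $q\subseteq B'$.
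\end{itemize}
A \emph{cell} is an element of $p\times q$ for an active pair $(p,q)$. Two cells \emph{conflict} if they agree in one coordinate and are adjacent in the other. Given a weight for each active pair, shared by its cells, the \emph{value} of the instance is the sum, over all conflict-free sets of cells, of the product of their weights.
\end{definition}

We call the vertices of $D$ \emph{rows} and those of $D'$ \emph{columns}.

\begin{lemma}\label{lem:signed}
For some $c$, computing the value of a cell instance with bound $c$ and weights $\pm1$ is \sharpP-hard.
\end{lemma}
\begin{proof}
We reduce from counting the independent sets of a plain graph $H$ on $\{1,\dots,n\}$, $n\ge3$, which is \sharpP-hard \citep{Val79}. Let $\Pi$ consist of the identity, the cyclic shift and the transposition $(1\,2)$.

Consider $n$ registers, where register $i$ initially holds vertex $i$. A \emph{program} has steps $j=1,\dots,L$. Step $j$ may \emph{test} the pair of vertices in registers $1$ and $2$, and then moves the content of each register $i$ to register $\pi_j(i)$, for some $\pi_j\in\Pi$. Any two vertices can be brought to registers $1$ and $2$ in polynomially many steps. So we can construct in polynomial time a program that tests each edge of $H$ once and tests nothing else.

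The graph $D$ has vertices $r_1,\dots,r_n,s_1,\dots,s_n\in A$. For each $\pi\in\Pi$ and each $i$ it has a \emph{$\pi$-path} of length $6$ from $r_i$ to $s_{\pi(i)}$. It also has a \emph{test path} of length $4$ from $r_1$ to $r_2$. All these paths have new inner vertices. The maximum degree is $4$. After deleting $r_1,r_2,s_1,s_2$, every block is an edge or a cycle, so the treewidth is at most $6$.

The graph $D'$ is a path through $b_1,d_1,\dots,b_L,d_L\in B$, with consecutive ones at distance $6$. The cells use the following rows:
\begin{itemize}
\item in column $b_j$, all vertices of the $\pi_j$-paths, and those of the test path if step $j$ tests;
\item in column $d_j$, all vertices of the identity paths;
\item strictly between $b_j$ and $d_j$, the rows $s_1,\dots,s_n$;
\item strictly between $d_j$ and $b_{j+1}$, the rows $r_1,\dots,r_n$.
\end{itemize}
The cells $(r_i,b_1)$ have weight $1$ and all others have weight $-1$. A constant number of kinds describes this instance.

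The conflict graph consists of $n$ disjoint paths, the \emph{tracks}, together with one path of length $4$ for each test. Track $i$ starts at $(r_i,b_1)$, follows the register that holds vertex $i$, and is made of segments of length $6$. A test joins segment ends on the two tested tracks. Put
\[
J=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\text{so that}\qquad (JZ)^3=-I.
\]
Here the first index means that a cell is not chosen and the second that it is chosen. The transfer matrix of a segment, including the weight of its last cell, is $(JZ)^6=I$. So all segment ends on a track copy the choice made at its first cell. The transfer matrix of a test is $(JZ)^3J=-J$. Hence the value is $(-1)^{|E(H)|}$ times the number of independent sets of $H$.
\end{proof}

The \emph{standard weights} are $\lambda_0$ on $A\times B$, $\lambda_1$ on $A\times B'$ and $\lambda_{k-1}$ on $A'\times B$.

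\begin{lemma}\label{lem:standard}
For some absolute constant $c$, computing the value of a cell instance with bound $c$ and standard weights is \sharpP-hard.
\end{lemma}
\begin{proof}
Take an instance from Lemma~\ref{lem:signed}. For each active pair $(p,q)$ choose an integer $\ell\ge0$ and do the following. If $p\subseteq A$, attach to every column in $q$ a path with $2\ell$ new vertices. These vertices form two new kinds, one on each side, which are active with $p$ only. If $p\subseteq A'$, then $q\subseteq B$, and we attach such paths to the rows in $p$ instead, active with $q$ only. The bound of the instance remains a constant.

Each cell of $p\times q$ acquires a private pendant path of $2\ell$ cells, and no other conflicts arise. If the cell has standard weight $\alpha$, the weights along this path are $\beta,\alpha,\dots,\beta,\alpha$ for some standard weight $\beta$. Summing out the path gives a computable positive factor and changes the weight of the cell to $x_\ell$, where
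\[
x_0=\alpha,\qquad x_{\ell+1}=\frac{\alpha}{1+\beta/(1+x_\ell)}.
\]
The right-hand side is strictly increasing in $x_\ell$, and $x_1<x_0$. So the $x_\ell$ are pairwise distinct.

The value of the original instance is a polynomial in the weights of its constantly many active pairs, of degree at most the number of cells. By varying the integers $\ell$ independently, we evaluate it on a grid of polynomial size. We then interpolate and substitute the weights $\pm1$.
\end{proof}

To realize a cell instance we must exclude quadratically many arcs. We forbid most of them outright and make the rest negligible.

\begin{theorem}\label{thm:cycle}
For every $k\ge3$ there is a $t$ such that, for all positive rational $\lambda_0,\dots,\lambda_{k-1}$, the problem $\Cyc_k$ is \sharpP-hard with evidence of treewidth at most $t$.
\end{theorem}
\begin{proof}
First, we can forbid any rectangle $U\times U'\subseteq X_i\times X_{i+1}$ using $k-2$ new vertices $z_j\in X_j$, for $j=i+2,\dots,i+k-1$. Fix as present the arcs from $U'$ to the first of them, between consecutive ones, and from the last to $U$. Fix all other arcs at these vertices as absent. A $k$-cycle passes through them exactly when an arc of $U\times U'$ is present.

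Now take a cell instance as in Lemma~\ref{lem:standard}. Put $B\subseteq X_0$, $A\subseteq X_1$, $B'\subseteq X_2$ and $A'\subseteq X_{k-1}$. Replace each edge $aa'$ of $D$ by a directed path from $a$ to $a'$, and each edge $bb'$ of $D'$ by a directed path from $b'$ to $b$. These \emph{strands} have $k-2$ arcs each, fixed as present, and new inner vertices. Represent the cells $(a,b)$, $(a,b')$ and $(a',b)$ by the arcs $b\to a$, $a\to b'$ and $a'\to b$. They have the standard weights. A $k$-cycle made of strand arcs and cells consists of one strand and two conflicting cells, and every conflict gives such a cycle.

Since degrees are bounded, the edges of $D$, and those of $D'$, can be partitioned into constantly many induced matchings. Call the strands of one matching a \emph{bundle}, and let $Y_j$ be the set of their $j$-th vertices, for $1\le j\le k-1$. Give each bundle a \emph{reservoir} $R$ of $M$ new vertices, placed in $X_0$ for bundles of $D$ and in $X_1$ for bundles of $D'$. We permit the cells and, for each bundle, the arcs in
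\[
R\times Y_1,\qquad Y_j\times Y_{j+1}\quad(1\le j\le k-2),\qquad Y_{k-1}\times R.
\]
The permitted arcs form constantly many rectangles. So do the remaining arcs, which we forbid as above. After deleting the constantly many vertices used for this, the evidence consists of subdivisions of $D$ and $D'$. Its treewidth is therefore bounded in terms of $k$.

Call an arc of $Y_j\times Y_{j+1}$ \emph{stray} if it joins different strands. Fix a choice, without $k$-cycles, of all arcs not incident with reservoirs. No $k$-cycle contains two reservoir vertices, since these would have to be adjacent. So the reservoir vertices choose their arcs independently.

Let $r$ belong to the reservoir of a bundle with $m$ strands, and let $\alpha,\beta$ be the weights of its outgoing and incoming arcs. It cannot be joined to both ends of a strand, so it contributes at most $(1+\alpha+\beta)^m$. If no stray arc is present, equality holds: the matching is induced, so the only paths with $k-2$ arcs from $Y_1$ to $Y_{k-1}$ are the strands of the bundle. If the bundle has a stray arc from one strand to another, then $r$ cannot be joined to both the start of the former and the end of the latter. This removes a fraction $\alpha\beta/(1+\alpha+\beta)^2$ of the upper bound.

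Divide the answer by the weight of the fixed arcs and by these upper bounds for all reservoir vertices. The result is the value of the cell instance plus an error between $0$ and $2^{O(n^2)}(1-\varepsilon)^M$. Here $\varepsilon>0$ is a constant and $n$ is the number of vertices outside the reservoirs. The value is an integer multiple of $d^{-n^2}$, where $d$ is a common denominator of the $\lambda_i$. For a suitable $M=O(n^2)$ we recover it by rounding.
\end{proof}

\subsection{Saturating Cut Vertices}\label{sec:tags}

In this subsection, $\Sys$ is a system with bound $N$ whose obstructions are connected. We show how to attach graphs to vertices so that parts which meet in a single vertex no longer interact.

The \emph{state} $\st(X)$ of a rooted graph $X$ is the set of connected rooted graphs with at most $N$ vertices that map to $X$, root to root. The state of a vertex is that of the graph rooted there. There are finitely many states. A \emph{tag} is a valid rooted graph whose state is inclusion-maximal among the states of valid rooted graphs. We write $X\vee Y$ for the amalgam at the roots.

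\begin{lemma}\label{lem:subst}
Let $X,Y,\Gamma$ be rooted graphs with roots of the same color and $\st(X)\subseteq\st(Y)$.
\begin{enumerate}
\item[(a)] If $X$ and $Y\vee\Gamma$ are valid, then $X\vee\Gamma$ is valid.
\item[(b)] The state of a vertex of $\Gamma$ in $X\vee\Gamma$ is contained in its state in $Y\vee\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a connected subgraph of $X\vee\Gamma$ with at most $N$ vertices that meets $\Gamma$. Its part in $X$ is empty, or is connected and contains the root. So it maps to $Y\vee\Gamma$ with its vertices in $\Gamma$ fixed. Apply this to the image of an obstruction for (a), and to the image of a member of the state for (b).
\end{proof}

Let $\mathcal G$ be a family of connected subgraphs of a graph $G$ that includes all one-vertex subgraphs. An \emph{unfolding} is a copy of a member of $\mathcal G$, or an amalgam of two unfoldings at two copies of the same vertex of $G$. An \emph{assignment} $P$ gives each $v\in V(G)$ a rooted graph $P_v$ whose root has the color of $v$. For an unfolding $U$, let $U^P$ be $U$ with a private copy of $P_v$ attached at every copy of every $v$. The assignment is \emph{safe} if all $U^P$ are valid.

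\begin{lemma}\label{lem:tags}
For every safe assignment $P^0$ there is a safe assignment $P$ such that each $P_v$ is a tag and $\st(P_v)\supseteq\st(P^0_v)$.
\end{lemma}
\begin{proof}
Among safe assignments whose states contain those of $P^0$, choose $P$ to maximize $\sum_v|\st(P_v)|$. Call an unfolding $U$ \emph{closed} for $P$ if $U^P$ is valid and every copy of every $v$ has state $\st(P_v)$ in $U^P$.

Every unfolding is closed for $P$. Otherwise, replace $P_v$ by $U^P$ rooted at a copy of $v$ with a larger state. Each newly decorated unfolding is an old decorated unfolding, so the new assignment is safe. This contradicts the choice of $P$.

Suppose that $P_v$ is not a tag, and let $Y$ be valid with $\st(Y)\supsetneq\st(P_v)$. For an unfolding $U$ rooted at a copy $v_0$ of $v$, the graph $U^P\vee Y$ is valid by Lemma~\ref{lem:subst}(a), because $Y\vee Y$ maps to $Y$. Call a copy of $u$ in $U$ \emph{raised} if its state in $U^P\vee Y$ is larger than $\st(P_u)$. The vertex $v_0$ is raised, and no vertex at distance $N$ or more from $v_0$ is raised. Choose $U$, $v_0$ and a raised vertex $z$ to maximize the distance from $v_0$ to $z$. Let $z$ be a copy of $u$. Define $P'$ by replacing $P_u$ with $U^P\vee Y$ rooted at $z$.

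We claim that every $G_0\in\mathcal G$ is closed for $P'$. This is clear if $u\notin V(G_0)$. Otherwise $G_0^{P'}=U_0^P\vee Y$, where $U_0$ is the amalgam of $U$ and $G_0$ at $z$, still rooted at $v_0$. So this graph is valid. The other vertices of $G_0$ are farther from $v_0$ than $z$ is, so they are not raised. The new part $G_0^P$ has state $\st(P_u)$ at $z$, and $P_u$ was already attached there. By Lemma~\ref{lem:subst}(b), the state of $z$ remains $\st(P'_u)$.

An amalgam of two unfoldings that are closed for $P'$ is closed for $P'$. Indeed, each side has the same state as the graph attached at the common vertex, so Lemma~\ref{lem:subst} applies. Hence $P'$ is safe, which contradicts the choice of $P$.
\end{proof}

\subsection{Taming a System}\label{sec:tame}

We would like a frame that forbids every edge not belonging to a chosen cycle. This is impossible in general. For example, let the valid graphs be the digraphs without directed cycles of length at most $3$. Adding an arc between two clones of one terminal never creates such a cycle, yet three such arcs can. So we aim to separate the constraints inside each color from the rest.

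\begin{definition}[Tame System]
A graph is \emph{admissible} if each of its edges, viewed as a two-vertex graph, and each of its monochromatic subgraphs is valid. A system is \emph{tame} if every admissible graph without a colorful cycle is valid. It is \emph{good} if it is tame and some admissible colorful cycle is invalid.
\end{definition}

\begin{lemma}\label{lem:tame}
Let $F$ be an obstruction of $\Sys$, let $B$ be a block of $F$ with $b$ vertices, and let $C$ be an induced colorful cycle of $B$. Suppose that every block of every obstruction is monochromatic, is colorful, or has at most $b$ vertices. Then $\Sys$ has a good refinement on the colors of $C$ in which $C$ is invalid.
\end{lemma}
\begin{proof}
The proof has four steps.

\paragraph{Step 1: Connected Obstructions}
Let $F_1$ be the component of $F$ that contains $B$. Let $K_1$ be the disjoint union of $F-V(F_1)$ and all members of $\prof(F_1)$ to which $F_1$ does not map. Then $K_1$ maps to $F$. Also $F_1$ does not map to $K_1$, since a map from $F_1$ to $F-V(F_1)$ would give an endomorphism of $F$ that is not onto. So $K_1\to F$ has no section, and $K_1$ is valid.

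Choose a valid $K_0\supseteq K_1$ with an inclusion-maximal profile. Define $\Sys'$ by declaring $G$ valid if $K_0\sqcup G$ is valid in $\Sys$. This is equivalent to $\prof(G)\subseteq\prof(K_0)$. One direction is maximality. For the other, an invalid subgraph with at most $N$ vertices would map to $K_0$. Hence the obstructions of $\Sys'$ are connected.

Every obstruction $O$ of $\Sys'$ is a subgraph of an obstruction of $\Sys$. Indeed, some obstruction of $\Sys$ maps to $K_0\sqcup O$. The preimage of $O$ is invalid in $\Sys'$, so it contains a section. Thus $\Sys'$ satisfies the hypothesis on blocks.

Moreover, $F_1$ is an obstruction of $\Sys'$. It is invalid because $K_0\sqcup F_1\supseteq F$. If $G\to F_1$ has no section, then $F_1$ does not map to $G$. So every member of $\prof(G)$ is a component of $K_1$, and $G$ is valid in $\Sys'$.

Since $\Sys'[K]=\Sys[K_0\sqcup K]$, we may replace $\Sys,F$ by $\Sys',F_1$. From now on all obstructions are connected.

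\paragraph{Step 2: Marked Graphs}
Fix one connected tag for each maximal state. A \emph{marked graph} is a graph $G$ in which every vertex is marked by one of these tags, with a root of its color. Let $\widehat G$ be obtained by attaching to each vertex a private copy of its tag. We call $G$ valid if $\widehat G$ is valid. Homomorphisms and amalgams of marked graphs must respect marks. A marked graph that maps to a valid one is valid. We need two more properties, in which minimality refers to subgraphs.

\begin{enumerate}
\item[(M1)] Disjoint unions and amalgams of valid marked graphs are valid. So a minimal invalid marked graph is connected and has no cut vertex.
\item[(M2)] A minimal invalid marked graph is monochromatic, is colorful, or has at most $b$ vertices.
\end{enumerate}

For disjoint unions, (M1) holds because obstructions are connected. For an amalgam of $G_1,G_2$ at $v$, the state of $v$ in $\widehat G_1$ equals that of its tag, by maximality. Apply Lemma~\ref{lem:subst}(a) with $X=\widehat G_1$, $Y$ the tag and $\Gamma=\widehat G_2$.

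For (M2), let $G$ be minimal invalid and let $g:O\to\widehat G$ with $O$ an obstruction. Let $\rho$ send each vertex of $\widehat G$ to the root of the attached tag that contains it. For each block $O_i$ of $O$, let $G_i$ be the subgraph of $G$ induced by $\rho(g(V(O_i)))$. If $G_i$ has at least two vertices, then all of them lie in the connected graph $g(O_i)$. So every $G_i$ is monochromatic, is colorful, or has at most $b$ vertices.

Take disjoint copies of the $G_i$. For each cut vertex $o$ of $O$, identify the copies of $\rho(g(o))$ in those $G_i$ with $o\in V(O_i)$. The blocks and cut vertices of $O$ form a tree, so the resulting marked graph $G^*$ is built by successive amalgams. Applying $g$ block by block maps $O$ to $\widehat{G^*}$. By (M1), some $G_i$ is invalid, and so $G=G_i$.

\paragraph{Step 3: Templates}
A \emph{template} is a marked graph $T$ that contains $C$, with some marks, as an induced subgraph and satisfies the following.
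\begin{enumerate}
\item[(T1)] $T$ is invalid, and every invalid subgraph of $T$ contains $C$ and has at least $b$ vertices.
\item[(T2)] For each $s\in V(C)$, the tag of $s$ maps to $T-E(C)$ rooted at $s$, ignoring marks.
\end{enumerate}

Templates exist. Let $\mathcal G$ consist of the connected proper subgraphs of $B$. For $v\in V(B)$, let $P^0_v$ be the component of $F-E(B)$ that contains $v$. Each decorated unfolding maps to $F$. A section would contain a copy of $B$ made of edges of the unfolding. As $B$ is 2-connected, this copy would lie in a single copy of a member of $\mathcal G$, which is impossible. So $P^0$ is safe.

Mark $B$ according to the states given by Lemma~\ref{lem:tags}. By Lemma~\ref{lem:subst}(a), exchanging tags of equal state does not affect validity. So all proper subgraphs of the marked $B$ are valid. The marked $B$ is invalid, because each $P^0_v$ has at most $N$ vertices and hence maps to the tag of $v$.

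Next, let $Q$ be the tag of some $s\in V(C)$. Apply Lemma~\ref{lem:tags} to the family consisting of $Q$ and its vertices. The assignment of one-vertex graphs is safe, since all unfoldings map to $Q$. We obtain a valid marking of $Q$. The state of the root in $\widehat Q$ contains both $\st(Q)$ and the state of the root's mark. Both are maximal, so the root has the same mark as $s$. Amalgamate this marked $Q$ with $B$ at $s$, for each $s\in V(C)$. By (M1), the only minimal invalid subgraph of the result is $B$, so the result is a template.

For a template $T$ and a graph $H$ on the colors of $C$, let $T\langle H\rangle$ be the marked graph $(T-E(C))[H]$ with terminals $V(C)$, where clones inherit marks. Let $K_T$ be $T-E(C)$ with the tags attached at the vertices outside $C$. It is a frame with terminals $V(C)$. By (T2), the graphs $\widehat{T\langle H\rangle}$ and $K_T[H]$ map to each other. So $H$ is valid in the refinement $\Sys_T:=\Sys[K_T]$ if and only if $T\langle H\rangle$ is valid.

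Choose a template $T$ for which the class of invalid graphs of $\Sys_T$ is inclusion-maximal. The cycle $C$ is invalid in $\Sys_T$, since $T\langle C\rangle$ contains a copy of $T$. It is admissible, since for each edge $e$ of $C$ the graph $T\langle e\rangle$ maps to a subgraph of $T$ that does not contain $C$. It remains to prove that $\Sys_T$ is tame.

\paragraph{Step 4: Tameness}
A \emph{drawing} is a marked graph $S$ with a mark-preserving map $h:V(S)\to V(T)$ such that every edge is of one of three types:
\begin{itemize}
\item \emph{regular}: $h$ sends it to an edge of $T$ with the same label;
\item \emph{inner}: $h$ sends both ends to the same vertex of $C$;
\item \emph{cross}: it is not regular, and $h$ sends its ends to distinct vertices of $C$.
\end{itemize}
A path or cycle is \emph{rainbow} if $h$ maps its vertices injectively into $V(C)$. For $s\in V(C)$, let $S_s$ be the subgraph induced by $h^{-1}(s)$. The drawing is \emph{clean} if the following hold.
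\begin{enumerate}
\item[(D1)] Every cross edge is valid in $\Sys_T$ and lies on no rainbow cycle.
\item[(D2)] Every $S_s$ is valid in $\Sys_T$.
\item[(D3)] The vertices and regular edges of $S$ form a valid marked graph.
\end{enumerate}
Subgraphs of clean drawings are clean. We will use the following fact.
\begin{itemize}
\item[$(*)$] If a drawing $R$ is minimal invalid and has only regular edges, then $h$ is injective, $R$ has at least $b$ vertices, and $R$ contains a rainbow cycle that is mapped onto $C$.
\end{itemize}
Indeed, $h(R)$ is an invalid subgraph of $T$, so it contains $C$ and has at least $b$ vertices. In particular $R$ is not monochromatic. By (M2), it is colorful or has at most $b$ vertices. In both cases $h$ is injective, and $(*)$ follows.

We claim that every clean drawing is valid. Suppose not, and take an invalid clean drawing $S$ with the fewest cross edges. We may assume that $S$ is minimal invalid. We construct a template $T'\supseteq T$ such that some graph is valid in $\Sys_T$ and invalid in $\Sys_{T'}$. This contradicts the choice of $T$.

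\smallskip
\emph{Case 1: $S$ has a cross edge $e=xy$.} Form $T'$ from $T\sqcup(S-e)$ by identifying $x$ with $h(x)$ and $y$ with $h(y)$. The cycle $C$ is still induced. Extend $h$ by the identity on $T$, which makes $T'$ a drawing.

By (D1), $S-e$ has no rainbow path from $x$ to $y$. Therefore every rainbow cycle of $T'$ lies within $T$ or within $S-e$, and $T'$ satisfies (D1). It satisfies (D2), since each $S_s$ gains at most an isolated vertex. It has fewer cross edges than $S$.

Let $R$ be a minimal invalid subgraph of $T'$. By the choice of $S$, it is not clean, so it violates (D3). By minimality all its edges are regular, and $(*)$ applies. Let $C'$ be its rainbow cycle mapped onto $C$.

Suppose that $C'$ lies in $S-e$. By (D3) for $S$, the graph $R$ does not lie in $S-e$. As $R$ is connected and has no cut vertex, it contains both $x$ and $y$. Since $h$ is injective on $R$, both lie on $C'$. This gives a rainbow path from $x$ to $y$ in $S-e$, a contradiction.

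So $C'$ lies in $T$ and equals $C$. Thus $T'$ is a template. The graph $T'\langle e\rangle$ contains a copy of $S$, so $e$ is invalid in $\Sys_{T'}$. It is valid in $\Sys_T$ by (D1).

\smallskip
\emph{Case 2: $S$ has no cross edge.} By (D3), it has an inner edge. So $S$ is not colorful and $h$ is not injective. Let $I\subseteq T$ be the image of the vertices and regular edges of $S$. By (M2), $I$ is monochromatic or has fewer than $b$ vertices. So $I$ is valid by (T1).

For $Z\subseteq V(C)\cap V(I)$, let $I_Z$ be obtained from $I$ by replacing each $s\in Z$ with the graph $S_s$. Each edge of $I$ is replaced by all edges, with the same label, between the sets that replace its ends. For $Z=V(C)\cap V(I)$, the graph $S$ maps to $I_Z$, so $I_Z$ is invalid. Take a minimal $Z$ with $I_Z$ invalid. It is nonempty; let $s\in Z$.

Let $T'$ be the amalgam at $s$ of $T$ and the valid graph $I_{Z\setminus\{s\}}$. By (M1), every minimal invalid subgraph of $T'$ lies in $T$, so $T'$ is a template. The graph $T'\langle S_s\rangle$ contains $I_Z$, so $S_s$ is invalid in $\Sys_{T'}$. It is valid in $\Sys_T$ by (D2). This proves the claim.

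\smallskip
Finally, let $H$ be admissible in $\Sys_T$ and have no colorful cycle. Sending each clone to its terminal makes $T\langle H\rangle$ a drawing. It has no rainbow cycle, because such a cycle would lie in $H$. Admissibility gives (D1) and (D2), and $(*)$ gives (D3). So $T\langle H\rangle$ is valid, and $\Sys_T$ is tame.
\end{proof}

\subsection{Isolating a Typed Cycle}\label{sec:isolate}

A good system may still have many kinds of obstructions. We now show that an extremal good system has essentially one.

\begin{theorem}\label{thm:isolate}
Let $\Sys$ be a system whose obstructions are connected and are not all trees. Then $\Sys$ has a derived system with colors $0,\dots,k-1$, for some $k\ge3$, and there are nonempty label sets $\Lambda_0,\dots,\Lambda_{k-1}$, such that in this system, with indices modulo $k$:
\begin{enumerate}
\item every edge from color $i$ to color $i+1$ with a label in $\Lambda_i$ is valid;
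\item an admissible graph is invalid if and only if it has a cycle $x_0,\dots,x_{k-1}$ in which each $x_i$ has color $i$ and each $(x_i,x_{i+1})$ has a label in $\Lambda_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an obstruction $F$ and a block $B$ of $F$ with as many vertices as possible. Then $B$ contains a cycle. Consider the frame with vertex set $V(F)$, no edges, and all vertices as terminals. As obstructions are connected, a graph is valid in the derived system exactly when it is valid in $\Sys$ after restoring the original colors. So $F$, with each vertex colored by itself, is a colorful obstruction of the derived system.

Every obstruction $O$ of the derived system is a recolored subgraph of an obstruction of $\Sys$: map an obstruction of $\Sys$ to $O$, pull back the colors, and take a section. Hence Lemma~\ref{lem:tame} applies to $B$ and a shortest cycle in it. This shows that $\Sys$ has a good derived system.

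Among the good derived systems, choose $\Sys^*$ with the least number $k$ of colors, and then with an inclusion-maximal class of invalid graphs. By Lemma~\ref{lem:frame},
\begin{equation}\label{eq:max}
\text{every good refinement of $\Sys^*$ has all $k$ colors and equals $\Sys^*$.}
\end{equation}
From now on, validity and admissibility refer to $\Sys^*$ unless stated otherwise.

\paragraph{Claim 1}
\emph{Let $A$ have no colorful cycle. Let $G$ be obtained from $A$ by attaching valid rooted graphs at $m$ distinct vertices. If $G$ is admissible, then it is valid.}

We use induction on $m$. The case $m=0$ is tameness. For $m\ge1$, write $G=P\vee\Gamma$, where $\Gamma$ is the graph attached at one vertex $x$. By induction, $P$ is valid. Let $K$ be $P$ with one isolated vertex added for each color other than that of $x$. Take these vertices and $x$ as terminals.

Let $H$ have no colorful cycle. In $K[H]$, the vertex $x$ and its clones separate $A-x$ from the rest of $H$, and a colorful cycle contains at most one of them. So the part of $K[H]$ formed by $A$, $H$ and the isolated terminals has no colorful cycle. Thus $K[H]$ has the form in the claim, with $m-1$ attachments.

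Suppose also that the edges of $H$ are valid in $\Sys^*$, and that each color class $H_d$ of $H$ is valid in $\Sys^*[K]$. Then $K[H]$ is admissible: its edges are edges of $H$ or copies of edges of $P$, and each monochromatic subgraph lies in some $K[H_d]$. By induction, $H$ is valid in $\Sys^*[K]$.

This shows that $\Sys^*[K]$ is tame. It also shows that a valid edge between distinct colors stays valid. So an invalid admissible colorful cycle stays invalid and admissible, and $\Sys^*[K]$ is good. By \eqref{eq:max}, it equals $\Sys^*$. Since $\Gamma$ is valid, so is $K[\Gamma]$, which contains a copy of $G$.

\paragraph{Claim 2}
\emph{Every admissible obstruction is a colorful cycle with $k$ vertices.}

Let $O$ be an admissible obstruction and $B$ one of its blocks. By Lemma~\ref{lem:frame}, $O$ has no isolated vertex, so $B$ has an edge. The graph $O$ is obtained from $B$ by attaching proper subgraphs of $O$ at distinct vertices; any other components of $O$ are included in one of them. These subgraphs are valid. By Claim 1, $B$ contains a colorful cycle. A shortest one, $C$, is induced.

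If $B$ satisfies the hypothesis on blocks in Lemma~\ref{lem:tame}, then that lemma and \eqref{eq:max} show that $C$ has $k$ vertices and is invalid. Hence $O=C$.

An obstruction that is not admissible is a single edge or is monochromatic. So if some obstruction has a block that is neither monochromatic nor colorful, that obstruction is admissible. A largest such block satisfies the hypothesis of Lemma~\ref{lem:tame}. It is therefore a colorful cycle, a contradiction. Thus all blocks of all obstructions are monochromatic or colorful, and the hypothesis holds for every $B$. This proves Claim 2.

\paragraph{The Labels}
Call the admissible obstructions \emph{bad cycles}. A graph that maps to an admissible graph is admissible, and homomorphisms from colorful graphs are injective. So an admissible graph is invalid exactly when it contains a bad cycle.

Let $O$ be a bad cycle and $e=xy$ one of its edges. Let $K$ be the path $O-e$, with terminals $x$, $y$ and one new isolated terminal for each other color. Say that an edge \emph{can replace} $e$ if it joins the same two colors and giving its label to $e$ turns $O$ into a bad cycle.

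If $H$ is admissible, so is $K[H]$. A bad cycle of $K[H]$ that is not contained in $H$ passes through an inner vertex of the path. Being colorful, it passes through all $k-2$ of them, and it is closed by one edge of $H$. So $H$ is invalid in $\Sys^*[K]$ exactly when it is invalid in $\Sys^*$ or has an edge that can replace $e$.

This refinement is tame. It differs from $\Sys^*$, because $e$ has become invalid. By \eqref{eq:max}, it is not good. So every bad cycle has become inadmissible, which means that it has an edge that can replace $e$.

This holds for all $O$ and $e$. Hence all bad cycles visit the colors in the same cyclic order, which we name $0,\dots,k-1$. Moreover, replacing one label of a bad cycle by the corresponding label of another gives a bad cycle. So the label sequences of the bad cycles form a product $\Lambda_0\times\dots\times\Lambda_{k-1}$. It is nonempty because $\Sys^*$ is good.
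\end{proof}

\begin{lemma}\label{lem:hard}
A system whose obstructions are connected and are not all trees is hard.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:frame}, it suffices to treat the derived system of Theorem~\ref{thm:isolate}. Let $a_i$ be the total weight of the labels in $\Lambda_i$. Let $b_i$ be the total weight of the other labels that are valid from color $i$ to color $i+1$. We reduce from $\Cyc_k$ with $\lambda_i=a_i/(1+b_i)$.

Give color $i$ to $X_i$. Translate an arc fixed as present into a fixed label from $\Lambda_i$, and an arc fixed as absent into a non-edge. A graph is valid exactly when its color classes are valid, its edges between distinct colors are valid, and its $\Lambda_i$-labeled edges from $X_i$ to $X_{i+1}$ form no directed $k$-cycle. The count therefore equals the answer to $\Cyc_k$ times $\gamma\prod_i Z_i$. Here $\gamma>0$ is an explicit product over pairs of vertices of distinct colors, and $Z_i$ is the total weight of the valid graphs on $X_i$.

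Each $Z_i$ is positive, because the edgeless graph is valid. We obtain it by one more oracle call, on $X_i$ alone and with no evidence. The lemma now follows from Theorem~\ref{thm:cycle}.
\end{proof}

\subsection{Proof of the Dichotomy}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 is Theorem~\ref{thm:known}. For the rest, let $N$ bound the number of variables in each clause of $\Psi$.

Violations of head-guarded clauses are preserved by homomorphisms. Indeed, true atoms stay true, and atoms on a single element keep their values. A false head atom on two distinct elements is accompanied by a true body atom on the same pair. That pair is an edge, so its whole 2-table is preserved.

Hence $G$ violates a clause exactly when some violating graph with at most $N$ vertices maps to $G$. This depends only on $\prof(G)$. Let $\mathcal L$ be the finite set of profiles of all graphs, including the empty graph. It is closed under union, and the truth value of $\Psi$ in $G$ is $f(\prof(G))$ for some $f:\mathcal L\to\{0,1\}$.

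The matrix $([p\subseteq a])_{p,a\in\mathcal L}$ is unitriangular in a suitable order. So there are unique integers $c_a$ with
\[
f(p)=\sum_{a\in\mathcal L}c_a\,[p\subseteq a],\qquad\text{and then}\qquad
f(q\cup p)=\sum_{a\in\mathcal L}[q\subseteq a]\,c_a\,[p\subseteq a].
\]
Inverting the same matrix in the second identity gives, whenever $c_a\ne0$, rationals $d_{a,q}$ such that
\begin{equation}\label{eq:mobius}
[p\subseteq a]=\sum_{q\in\mathcal L}d_{a,q}\,f(q\cup p)\qquad\text{for all }p\in\mathcal L.
\end{equation}
Let $\Sys_a$ be the system in which $G$ is valid if $\prof(G)\subseteq a$. Its obstructions are connected. For each $q\in\mathcal L$, fix a graph $K_q$ with profile $q$. There are two cases.

Suppose first that for every $a$ with $c_a\ne0$, all obstructions of $\Sys_a$ are trees. The existence of a homomorphism from a fixed tree can be stated in \FOtwo{} by alternating the two variables along the tree. By Lemma~\ref{lem:obs}, validity in each such $\Sys_a$ is \FOtwo{}-definable. The truth value of $\Psi$ is a function of these finitely many conditions, so $\Psi$ is equivalent to an \FOtwo{} sentence.

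Suppose now that $c_a\ne0$ and that $\Sys_a$ has an obstruction $F$ with a cycle. By Lemma~\ref{lem:hard}, $\Sys_a$ is hard. Take an instance of its counting problem. Express its colors and fixed pairs by evidence, and add $K_q$ as a disjoint, fully observed part. The treewidth grows by at most $|V(K_q)|$. Up to a known positive factor, the WFOMC of $\Psi$ under this evidence is
\[
\sum_G \operatorname{weight}(G)\,f(q\cup\prof(G)),
\]
where $G$ ranges over all graphs that agree with the instance. By \eqref{eq:mobius}, a fixed linear combination of these sums is the count for $\Sys_a$. So $\wfomc_t(\Psi,w,\overline w)$ is \sharpP-hard for some $t$. None of the treewidth bounds in the reductions depends on the weights.

In this case $\Psi$ is not equivalent to a \Ctwo{} sentence. Let $e$ be an edge on a cycle of $F$. Let $G_1=F\sqcup F$, and let $G_2$ be the double cover obtained from it by crossing the two copies of $e$. Since $F-e$ is connected, a section of $G_2\to F$ would have all its vertices in one copy of $F-e$. Neither lift of $e$ has both ends there, so there is no section. Thus $G_2$ is valid in $\Sys_a$ and $G_1$ is not. By \eqref{eq:mobius}, $\Psi$ distinguishes $K_q\sqcup G_1$ from $K_q\sqcup G_2$ for some $q$. By Lemma~\ref{lem:cover}, no \Ctwo{} sentence does.

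Finally, the case distinction is decidable. Every profile is the profile of the disjoint union of its members, so $\mathcal L$, $f$ and the $c_a$ are computable. To recognize an obstruction, it suffices to check homomorphisms from invalid graphs with at most $N$ vertices.
\end{proof}

\begin{remark}
The guard condition cannot be dropped. The theory of one equivalence relation fails it only in the transitivity clause. It is not \Ctwo{}-definable, since it distinguishes two triangles from a hexagon, both with all loops. Yet at unit weights it is tractable for every $t$. Dynamic programming on a tree decomposition computes, for each $q\le n$, the number of maps from the domain to $\{1,\dots,q\}$ whose kernel satisfies the evidence. This number is $\sum_j s_j\,q(q-1)\cdots(q-j+1)$, where $s_j$ counts the models with $j$ classes that satisfy the evidence. Solving this triangular system gives all $s_j$.
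\end{remark}

\section{New Results on Probabilistic Databases and Graph Extensions}

Consider a tuple-independent database over unary and binary relations in which some tuples are observed to be present or absent. Every other tuple of a relation $R$ is present with a fixed rational \emph{default probability} $p_R\in(0,1)$. If unlisted tuples were absent instead, every monadic second-order query would be tractable on data of bounded treewidth \citep{ABS15}. Positive default probabilities change this.

A Boolean union of conjunctive queries is \emph{minimized} if each disjunct is a core and no disjunct implies another. Every such union has a minimized form. The Gaifman graph of a disjunct is the plain simple graph that joins distinct variables occurring in a common atom.

\begin{theorem}
Let $Q$ be a minimized Boolean union of conjunctive queries over unary and binary relations, without constants or equality. Fix rational default probabilities in $(0,1)$. If the Gaifman graph of every disjunct is a forest, then the probability of $Q$ is computable in polynomial time for observations of any fixed treewidth. Otherwise it is \sharpP-hard for observations of treewidth at most a constant depending on $Q$.
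\end{theorem}
\begin{proof}
Put $w(R)=p_R$ and $\overline w(R)=1-p_R$. The probability is the WFOMC divided by the weight of the observed literals. If all disjuncts are forests, then $Q$ can be written in \FOtwo{}.

Otherwise, let $F$ be the canonical structure of a disjunct with an edge $e$ on a cycle. Let $G_2$ be the double cover of $F$ that crosses only $e$. Suppose that a disjunct holds in $G_2$. Then it holds in $F$, so it is $F$ by minimality. As $F$ is a core, composing its match with the projection gives an automorphism of $F$. So the projection has a section, which is impossible since $e$ lies on a cycle. Thus $Q$ holds in $F\sqcup F$ and fails in $G_2$. Lemma~\ref{lem:cover} and Theorem~\ref{thm:main} give hardness.
\end{proof}

Our second application is combinatorial. A \emph{specification} on a vertex set declares some pairs to be edges and some to be non-edges. Its treewidth is that of the plain graph of all declared pairs.

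\begin{theorem}
Let $\mathcal F$ be a nonempty finite family of plain non-bipartite graphs. There is a $t$ for which the following is \sharpP-hard: given a specification of treewidth at most $t$, count the plain graphs that agree with it and admit no homomorphism from a member of $\mathcal F$. In particular, this holds for counting $K_r$-free graphs, for every $r\ge3$.
\end{theorem}
\begin{proof}
Symmetry, irreflexivity and the absence of homomorphisms from $\mathcal F$ are expressed by head-guarded clauses. Take $F\in\mathcal F$. Then $F\sqcup F$ violates their conjunction. The double cover of $F$ that crosses every edge is bipartite, so it satisfies the conjunction. Apply Lemma~\ref{lem:cover} and Theorem~\ref{thm:main} with unit weights.
\end{proof}

If $\mathcal F$ has a bipartite member, only the edgeless graph can qualify, and the problem is trivial. The same argument settles rule \eqref{eq:triangle} from the introduction. Two triangles of non-smokers violate that theory and a hexagon of non-smokers satisfies it, so it is hard.

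\section{Conclusion}

For head-guarded sentences with fixed positive rational weights, WFOMC is tractable under open-world evidence of every bounded treewidth exactly when the sentence can be written with two variables, unless $\mathsf{\#P}\subseteq\mathsf{FP}$. All hard cases contain a typed cycle, which constantly many observed elements expose.

The treewidth in our lower bound depends on the sentence, and we do not know whether forests always suffice. The theorem also does not cover soft constraints with fixed finite weights on three or more variables. For unguarded clauses, the example of an equivalence relation shows that a classification would need tractable cases beyond two-variable logic.

\begin{thebibliography}{99}

\bibitem[Amarilli et~al.(2015)]{ABS15}
Amarilli, A., Bourhis, P., and Senellart, P. (2015). Provenance circuits for trees and treelike instances. In \emph{ICALP}.

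\bibitem[Amarilli and Ceylan(2022)]{AC22}
Amarilli, A. and Ceylan, \.I.~\.I. (2022). The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. \emph{Logical Methods in Computer Science}, 18(1).

\bibitem[Beame et~al.(2015)]{BVGS15}
Beame, P., Van den Broeck, G., Gribkoff, E., and Suciu, D. (2015). Symmetric weighted first-order model counting. In \emph{PODS}.

\bibitem[Bienvenu et~al.(2014)]{BCLW14}
Bienvenu, M., ten Cate, B., Lutz, C., and Wolter, F. (2014). Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Transactions on Database Systems}, 39(4).

\bibitem[Bodirsky et~al.(2021)]{BMM21}
Bodirsky, M., Madelaine, F., and Mottet, A. (2021). A proof of the algebraic tractability conjecture for monotone monadic SNP. \emph{SIAM Journal on Computing}, 50(4).

\bibitem[Bodirsky and Semani\v{s}inov\'a(2026)]{BS26}
Bodirsky, M. and Semani\v{s}inov\'a, \v{Z}. (2026). The complexity of resilience for digraph queries. arXiv:2601.05346.

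\bibitem[Csorba(2009)]{Cso09}
Csorba, P. (2009). Subdivision yields Alexander duality on independence complexes. \emph{Electronic Journal of Combinatorics}, 16(2).

\bibitem[Dalvi and Suciu(2012)]{DS12}
Dalvi, N. and Suciu, D. (2012). The dichotomy of probabilistic inference for unions of conjunctive queries. \emph{Journal of the ACM}, 59(6).

\bibitem[Feder and Vardi(1998)]{FV98}
Feder, T. and Vardi, M.~Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. \emph{SIAM Journal on Computing}, 28(1).

\bibitem[Immerman and Lander(1990)]{IL90}
Immerman, N. and Lander, E. (1990). Describing graphs: A first-order approach to graph canonization. In \emph{Complexity Theory Retrospective}. Springer.

\bibitem[Kenig and Suciu(2021)]{KS21}
Kenig, B. and Suciu, D. (2021). A dichotomy for the generalized model counting problem for unions of conjunctive queries. In \emph{PODS}.

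\bibitem[Kuang et~al.(2025)]{Kuang25}
Kuang, Q., K\r{u}la, V., Ku\v{z}elka, O., Wang, Y., and Wang, Y. (2025). Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515.

\bibitem[K\r{u}la et~al.(2025)]{Kula25}
K\r{u}la, V., Kuang, Q., Wang, Y., Wang, Y., and Ku\v{z}elka, O. (2025). Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174.

\bibitem[Ku\v{z}elka(2021)]{Kuz21}
Ku\v{z}elka, O. (2021). Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{Journal of Artificial Intelligence Research}, 70.

\bibitem[Vadhan(2001)]{Vad01}
Vadhan, S.~P. (2001). The complexity of counting in sparse, regular, and planar graphs. \emph{SIAM Journal on Computing}, 31(2).

\bibitem[Valiant(1979)]{Val79}
Valiant, L.~G. (1979). The complexity of enumeration and reliability problems. \emph{SIAM Journal on Computing}, 8(3).

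\bibitem[Van den Broeck(2011)]{VdB11}
Van den Broeck, G. (2011). On the completeness of first-order knowledge compilation for lifted probabilistic inference. In \emph{NIPS}.

\bibitem[Van den Broeck and Darwiche(2013)]{VD13}
Van den Broeck, G. and Darwiche, A. (2013). On the complexity and approximation of binary evidence in lifted inference. In \emph{NIPS}.

\bibitem[Van den Broeck and Davis(2012)]{VD12}
Van den Broeck, G. and Davis, J. (2012). Conditioning in first-order knowledge compilation and lifted probabilistic inference. In \emph{AAAI}.

\bibitem[Van den Broeck et~al.(2014)]{VMD14}
Van den Broeck, G., Meert, W., and Darwiche, A. (2014). Skolemization for weighted first-order model counting. In \emph{KR}.

\end{thebibliography}
\end{document}
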